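\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\legal}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\BigC}{\mathsf{Big}}
\newcommand{\DivC}{\mathsf{Div}}
\newcommand{\guess}{\mathtt{guess}}
\newcommand{\test}{\mathtt{test}}
\newcommand{\WinState}{\textsc{WinState}}
\newcommand{\BWin}{\textsc{BoundedWin}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\title{Sharp Depth and Complexity Bounds for\\ LIA-Definable Impartial Combinatorial Games}
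\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An impartial combinatorial game (ICG) is \textit{LIA-definable} if its states and moves are described in linear integer arithmetic.
Feng, Fang, Luo and Guan decide the winner of terminating finite-depth games of this kind by computing, for $n=0,1,\dots$, formulas for the states that are decided within $n$ moves.
We determine the limits of this method for games with $d$ variables.
Let $k=\min(d,3)$, and let $\log^{(k)}$ be the $k$-fold logarithm.
We prove the following.
\begin{enumerate}
\item If the states of norm at most $N$ have depth $o(\log^{(k)}N)$, then the game has an LIA winning formula.
\item This is sharp. For every $d$, some terminating game has depth $\Theta(\log^{(k)}N)$ and no LIA winning formula.
\item For a fixed game, deciding whether a state is won within $n$ moves, with $n$ in unary, is in PSPACE for $d=1$, in AEXP(poly) for $d=2$, and in 2AEXP(poly) for $d\ge3$. For every $d$, some fixed game is complete for the class.
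\item For $d\ge2$, the hard game can be chosen so that every play has length polynomial in the bit size of its first state. In particular, the winning state problem of one terminating finite-depth game with three variables is as hard as all of Presburger arithmetic.
\end{enumerate}
\end{abstract}

\section{Introduction}
In an impartial combinatorial game (ICG), two players take turns, the available moves depend only on the current state, and a player with no move loses.
The game is \textit{LIA-definable} if its states are integer vectors and its rules are formulas of linear integer arithmetic, also called Presburger arithmetic.
The \textit{depth} of a state is the number of moves within which the winner can force the end.
A \textit{winning formula} is an LIA formula that defines the winning states.
Such a formula solves the game, and there are tools that search for one~\cite{Wu}.

Feng, Fang, Luo and Guan~\cite{FFLG} showed that the winner of a state is undecidable even for terminating LIA-definable ICGs.
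They also showed that it becomes decidable if, in addition, every state has finite depth.
Their Algorithm~1 uses quantifier elimination to compute the states of depth at most $n$ for $n=0,1,\dots$
Brumleve, Hamkins and Schlicht~\cite{BHS} had used the same principle for the mate-in-$n$ problem of infinite chess.
Neither paper determines the complexity of its problem.
For subtraction games on several heaps, Larsson and W\"astlund~\cite{LW} proved that equivalence is undecidable.
Gurvich and Vyalyi~\cite{GV} found a fixed subtraction game that requires exponential time, using many heaps and exponentially long plays.
The known lower bounds for Presburger arithmetic are much higher~\cite{FR,Berman,CH}, but they take an entire formula as input.
They do not say what happens when one fixed rule on very few integers is iterated.

We ask how shallow a game without a winning formula can be, and how hard the following problems are.

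\begin{definition}
Let $\Pi$ be a fixed LIA-definable ICG. States are written in binary.
\begin{itemize}
\item $\WinState(\Pi)$ asks whether a given state is winning.
\item $\BWin(\Pi)$ asks, given a state and a number $n$ in unary, whether the state is winning with depth at most $n$.
\end{itemize}
\end{definition}

The second problem is the one solved by the first $n$ rounds of the algorithm of Feng et al.
Our contributions are as follows.
\begin{enumerate}
\item In a game without a winning formula, the largest depth of a state of norm at most $N$ is $\Omega(\log N)$ with one variable, $\Omega(\log\log N)$ with two, and $\Omega(\log\log\log N)$ with three or more (Theorem~\ref{thm:gap}).
\item Explicit terminating games attain all three rates (Theorem~\ref{thm:sharp}).
\item The worst-case complexity of $\BWin(\Pi)$ in these three cases is exactly PSPACE, AEXP(poly) and 2AEXP(poly) (Theorems~\ref{thm:upper}--\ref{thm:hard}).
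\item With two or more variables, the same completeness holds for $\WinState(\Pi)$ in games whose plays all have polynomial length (Theorem~\ref{thm:hard}). Our hard one-variable game is not terminating.
\end{enumerate}

For three or more variables, the general estimates behind Theorems~\ref{thm:gap} and~\ref{thm:upper} are essentially the classical ones for Presburger arithmetic~\cite{Oppen,FeR,Berman}.
What we add is the saving of one exponential with two variables and of two exponentials with one, together with the matching games in all three cases.
Theorems~\ref{thm:gap} and~\ref{thm:sharp} resemble the gap between constant and $\log\log$ space for Turing machines~\cite{SHL}.
As in the example of Alt and Mehlhorn~\cite{AM} for that gap, we use the least non-divisor of an integer.

\section{Preliminaries}

\subsection{Linear Integer Arithmetic and Complexity Classes}
LIA is the first-order theory of $\Z$ with addition and order.
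Every LIA formula is equivalent to a Boolean combination of linear inequalities and congruences~\cite{Cooper}.
We write $\norm{s}$ for the maximum norm and take logarithms to base $2$.
Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$, and let $\log^{(j)}$ be the inverse of $\exp_j$.

For $j\in\{1,2,3\}$, let $\K_j$ be the class of languages accepted by alternating Turing machines in time $\exp_{j-1}(n^{O(1)})$ with $n^{O(1)}$ alternations.
Then $\K_1$ is PSPACE~\cite{CKS}, and $\K_2$ and $\K_3$ are called AEXP(poly) and 2AEXP(poly).
Completeness refers to polynomial-time many-one reductions.
Each class has a complete problem, namely its bounded acceptance problem.
Deciding LIA sentences is $\K_3$-complete~\cite{Berman}.

\subsection{LIA-Definable Impartial Combinatorial Games}
\begin{definition}
An \textit{ICG with $d$ variables} consists of an LIA-definable set $\legal\subseteq\Z^d$ of legal states and an LIA-definable move relation $\to$ on $\legal$.
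A state with no move is \textit{terminal}.
The ICG is \textit{terminating} if it has no infinite play.
\end{definition}

This is the model of~\cite{FFLG} with all actions merged into one relation.
Throughout, $d\ge1$ is the number of variables and $k=\min(d,3)$.
Constants may depend on the game.

Let $\Pre(S)$ be the set of states that have a move into $S$.
Let $\W_0=\emptyset$, let $\Lo_0$ be the set of terminal states, and put
\[
\W_{n+1}=\Pre(\Lo_n),\qquad \Lo_{n+1}=\legal\setminus\Pre(\legal\setminus\W_n),\qquad \Un_n=\legal\setminus(\W_n\cup\Lo_n).
\]
Thus $\W_n$ and $\Lo_n$ consist of the states that are won and lost within $n$ moves.
These are the sets computed in round $n$ of~\cite[Algorithm~1]{FFLG}.

\begin{definition}
The \textit{depth} of a legal state $s$ is the least $n$ with $s\notin\Un_n$, or $\infty$ if there is none.
Let $D_\Pi(N)$ be the largest depth of a legal state of norm at most $N$.
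An ICG is \textit{finite-depth} if all its winning and losing states have finite depth.
\end{definition}

\subsection{Register Arenas}
It is easier to describe games that have a finite control.
An \textit{arena} has $d$ integer registers and finitely many locations, each owned by Eve or by Adam.
Its legal configurations and its moves are LIA-definable.
The owner of the current location moves, and loses if no move is available.

An arena yields an ICG with the same number of variables.
First, subdivide each move between locations with the same owner by inserting a forced move of the other player.
Then number the locations $0,\dots,q-1$, and represent location $i$ with registers $x_1,\dots,x_d$ by the state $(qx_1+i,x_2,\dots,x_d)$.
This state is winning iff the owner of $i$ can force a win.
Norms and lengths of plays change by at most a constant factor and an additive constant.
We therefore identify an arena with its ICG.

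\section{The Existence of Winning Formulas}
In this section we find the least possible depth of a game that has no winning formula.
We begin by bounding the numbers needed to describe $\W_n$ and $\Lo_n$.

\begin{definition}
A subset of $\Z^d$ is \textit{$(A,C,M)$-simple} if it is a Boolean combination of cosets of $M\Z^d$ and of half-spaces $a\cdot s\le c$ with integral $a$ and $c$, $\norm a\le A$ and $|c|\le C$.
\end{definition}

\begin{lemma}\label{lem:pre}
For every ICG there is an integer $\kappa\ge2$ such that $\legal$ and $\Lo_0$ are $(\kappa,\kappa,\kappa)$-simple and the following hold.
Let $S$ be $(A,C,M)$-simple, where $A,C\ge\kappa$ and $\kappa\mid M$.
\begin{enumerate}
\item If $S$ is nonempty, it contains a point of norm at most $\kappa A^{2d+1}(C+M)$.
\item Every $s\in\Pre(S)$ has a successor in $S$ of norm at most $\kappa A^{2d+1}(\norm s+C+M)$.
\item $\Pre(S)$ is $\bigl(\kappa A^{d-1},\ \kappa A^{2d+1}(C+M),\ M\cdot(d!A^d)!\bigr)$-simple.
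\end{enumerate}
\end{lemma}

The exponent $d-1$ in Item~3 is the source of the three cases.
Under iteration, the coefficients stay bounded for $d=1$, grow at most exponentially for $d=2$, and grow at most doubly exponentially for $d\ge3$.

\begin{lemma}\label{lem:iter}
For every ICG there is a constant $c$ such that, for all $n\ge1$, the sets $\W_n$, $\Lo_n$ and $\Un_n$ are $(A,C,M)$-simple for some $A,C,M\le\exp_k(cn)$ that satisfy the hypotheses of Lemma~\ref{lem:pre}.
\end{lemma}

\begin{theorem}\label{thm:gap}
Let $\Pi$ be an ICG with $d$ variables.
Either $D_\Pi$ is bounded, in which case $\Pi$ has a winning formula, or there is $\varepsilon>0$ with $D_\Pi(N)\ge\varepsilon\log^{(k)}N$ for all large $N$.
\end{theorem}
\begin{proof}
If some $\Un_n$ is empty, then $D_\Pi\le n$, and the LIA-definable set $\W_n$ is the set of all winning states.
Otherwise, by Lemma~\ref{lem:iter} and Item~1 of Lemma~\ref{lem:pre}, there is $c'$ such that each $\Un_n$ with $n\ge1$ contains a state of norm at most $\exp_k(c'n)$.
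Take $n=\floor{(\log^{(k)}N)/c'}$.
\end{proof}

To match this bound we need a game in which \textit{every} state is decided quickly, including the states in the middle of a long verification.
We achieve this by letting a player object that the current verification is too long for the size of the numbers.
The objection is settled by the same game.

\begin{definition}\label{def:gamma}
For $d\in\{2,3\}$, the arena $\Gamma_d$ has $d$ registers, which hold positive integers.
The players have the roles Prover and Refuter, and the location records who has which.
The \textit{main} configurations are $\BigC(x,y)$ and $\DivC(x,y)$ with $x\ge y$. In them the third register, if present, equals $1$.

\smallskip\noindent From $\BigC(x,y)$:
\begin{itemize}
\item[B1.] Refuter replaces $x$ by some $X$ with $x/2<X\le x$.
\item[B2.] Prover replaces $y$ by some $Y$ with $16y\le Y\le X$.
\item[B3.] Refuter chooses $e\in\{0,1\}$.
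\item[B4.] Prover moves to some $\DivC(x',Y+e)$, where $0<X-x'<Y/2$ if $e=0$, and $0<x'-X<Y/2$ if $e=1$.
\end{itemize}
From $\DivC(x,y)$:
\begin{itemize}
\item[D1.] If $x=y$, Refuter loses. Otherwise he either goes on to D2 or \textit{appeals}. An appeal exchanges the roles and leads to $\BigC(x,y)$.
\item[D2.] Prover replaces $x$ by $x/2$ or by $(x-y)/2$. The result must be an integer and at least $y$.
\item[D3.] If $d=3$, the pair is split twice, first with Prover and then with Refuter as the leader. For either $d$, play then continues from $\DivC$ with the current pair.
\end{itemize}
A \textit{split} of $(x,y)$ runs as follows.
\begin{itemize}
\item[S1.] The leader stores in the third register some $w$ with $y\le w\le(x+y)/2$.
\item[S2.] Prover replaces $w$ by some $r$ with $y\le r\le x$ and $w/2\le r\le2w$.
\item[S3.] Refuter either ends the split with the pair $(r,y)$, or replaces $x$ by $\bar x=x-r+y$.
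\item[S4.] Prover replaces $r$ by some $z$ with $y\le z\le\bar x$ and $r/2\le z\le r$.
\item[S5.] Refuter ends the split with $(z,y)$ or with $(\bar x,z)$.
\end{itemize}
\end{definition}

At $\DivC(x,y)$, Prover claims that $y$ divides $x$.
We say that Prover \textit{is right} there if $y\mid x$, and that Refuter is right otherwise.
At $\BigC(x,y)$, Prover claims that $x/y$ is large compared with $\log x$.
She supports this by showing that Refuter's number $X$ has a non-divisor well below $x/y$.

Fix $x_0$ such that $\sqrt x\ge128\log x$ for all $x\ge x_0$.
Call $(x,y)$ \textit{narrow} if $x/y\le4\log y$, and \textit{wide} if $x\ge x_0$ and $x/y\ge128\log x$.
Let $\lambda(\rho)=\log(2\rho)$ if $d=2$, and $\lambda(\rho)=\log\log(4\rho)$ if $d=3$.

\begin{lemma}\label{lem:gamma}
The arena $\Gamma_d$ has the following properties.
\begin{enumerate}
\item From one main configuration to the next, $y$ does not decrease. The ratio $x/y$ is at least halved, unless the step is an appeal.
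\item From $\DivC(x,y)$, the player who is right can ensure, without appealing, that within $O(\lambda(x/y))$ moves the opponent loses or appeals.
\item If $(x,y)$ is narrow, then Refuter wins $\BigC(x,y)$, and the player who is right wins $\DivC(x,y)$, within $O(\lambda(x/y))$ moves.
\item If $(x,y)$ is wide, then Prover wins $\BigC(x,y)$, and Refuter wins $\DivC(x,y)$, within $O(\lambda(\log x))$ moves.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:sharp}
For every $d\ge1$ there is a terminating ICG $\Pi$ with $d$ variables that has no winning formula and satisfies $D_\Pi(N)=\Theta(\log^{(k)}N)$.
\end{theorem}
\begin{proof}
For $d=1$, take the states $v\ge0$ with the move $v\to\floor{v/2}$ for $v\ge1$.
The depth of $v\ge1$ is its binary length, and $v$ is winning iff this length is odd.
This set is not eventually periodic, so it is not LIA-definable.
The case $d>3$ follows from the case $d=3$ by adding variables that are always $0$.

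Let $d\in\{2,3\}$ and $\Pi=\Gamma_d$.
From any configuration, a play ends or reaches a main configuration within a bounded number of moves.
Two appeals are always separated by a step from $\BigC$ to $\DivC$.
Since $x/y\ge1$ in main configurations, Item~1 of Lemma~\ref{lem:gamma} shows that $\Gamma_d$ is terminating.

Each move increases the norm by at most a constant factor, so it suffices to bound the depth of main configurations.
If $x<x_0$, the depth is bounded by Item~1.
If $(x,y)$ is narrow or wide and $x\ge x_0$, the depth is $O(\lambda(\log x))=O(\log^{(d)}x)$ by Items~3 and~4.
In the remaining case, $x\ge x_0$ and $x/y<128\log x$.
Then $y\ge\sqrt x$, so $x/y<256\log y$.
After six halvings of the ratio the pair is narrow.
Thus every play ends or reaches a narrow main configuration within a bounded number of moves.
Hence $D_\Pi(N)=O(\log^{(d)}N)$.

For large $x$, let $f(x)$ be the least $y$ such that Refuter wins $\BigC(x,y)$.
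The pair $(x,\lceil x/\log x\rceil)$ is narrow, so Items~3 and~4 give
\[
\frac{x}{128\log x}<f(x)\le\Bigl\lceil\frac{x}{\log x}\Bigr\rceil .
\]
If $\Gamma_d$ had a winning formula, the graph of $f$ would be LIA-definable and hence semilinear~\cite{GS}.
Being infinite, it would contain an infinite arithmetic progression.
Along this progression $f$ would be constant or of linear growth, which contradicts the displayed bounds.
So there is no winning formula, and Theorem~\ref{thm:gap} gives $D_\Pi(N)=\Omega(\log^{(d)}N)$.
\end{proof}

\begin{corollary}\label{cor:size}
For $d\in\{2,3\}$, any quantifier-free formulas for the sets $\W_n$ and $\Lo_n$ of $\Gamma_d$ have total length $\exp_{d-1}(\Omega(n))$, even with numerals in binary.
\end{corollary}
\begin{proof}
Formulas of total length $\ell$ make $\Un_n$ simple with parameters $2^{O(\ell)}$.
The set $\Un_n$ is nonempty, so by Lemma~\ref{lem:pre} it contains a state of norm $2^{O(\ell)}$.
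By Theorem~\ref{thm:sharp}, all its states have norm $\exp_d(\Omega(n))$.
\end{proof}

\section{The Bounded Winning State Problem}
In this section we prove the upper bounds for $\BWin$ and match the one for a single variable.

\begin{theorem}\label{thm:upper}
For every ICG $\Pi$ with $d$ variables, $\BWin(\Pi)$ is in $\K_k$.
\end{theorem}
\begin{proof}
Let $1\le j\le n$.
Apply Item~2 of Lemma~\ref{lem:pre} to $\Lo_{j-1}$ and to $\legal\setminus\W_{j-1}$.
By Lemma~\ref{lem:iter}, there is $E=\exp_k(O(n))$ with the following two properties.
A legal state $s$ is in $\W_j$ iff some successor of norm at most $E(\norm s+1)$ is in $\Lo_{j-1}$.
It is in $\Lo_j$ iff all successors of at most that norm are in $\W_{j-1}$.
An alternating machine follows this recursion with at most $n$ alternations.
Its numbers have $O(\log(2+\norm s)+n\log E)$ bits, and it checks each move in time polynomial in this bound.
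\end{proof}

With one variable, the prime encoding of counters used in~\cite{Minsky,Conway,FFLG} is too slow for a reduction by itself, because counters hold only logarithmically many bits after polynomially many steps.
We store the data in the low digits of the variable and use prime exponents only for addresses.

\begin{definition}
Let $m\ge1$, $H=(2m)^3$ and $\ell=6H^2$.
For $g,h\ge0$, an integer $x$ \textit{has type $(m,g,h)$} if
\[
x=210^{8\ell}\,3^h\,8^g+J\qquad\text{for some } 0\le J<2^\ell .
\]
A \textit{query} is a predicate of $(m,g,h)$ that a counter machine decides in time polynomial in $m+g+h$.
\end{definition}

\begin{lemma}\label{lem:audit}
For every query there is a finitely branching arena with one register that has the following property.
Started on an integer of type $(m,g,h)$, it is won by Eve if the query is true and by Adam otherwise, within a number of moves polynomial in $m+g+h$.
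\end{lemma}

\begin{theorem}\label{thm:one}
There is a finitely branching ICG $\Pi$ with one variable such that $\BWin(\Pi)$ is PSPACE-complete.
\end{theorem}
\begin{proof}
We reduce from the truth of formulas $\exists z_1\forall z_2\cdots\,\phi$ with $m$ Boolean variables and $\phi$ in 3-CNF.
Number the triples of literals lexicographically by $1,\dots,H$.
For $a\le H$, let $b_a=1$ if triple $a$ is a clause of $\phi$, and $b_a=0$ otherwise.
The bit $b_{H+i}$ will be the value chosen for $z_i$.
The initial integer has type $(m,H^2,0)$, with $J=\sum_{a\le H}b_a8^{(H-a)H}$.
It has $O(\ell)$ bits.

Suppose first that the finite control may ask queries about the current type. It runs the following program.
\begin{enumerate}
\item While $g<(H+m)H$, set $x:=8x+b$, which increments $g$. If $g+1=(H+i)H$, the bit $b=b_{H+i}$ is chosen by Eve for odd $i$ and by Adam for even $i$. Otherwise $b=0$.
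\item Set $x:=3x$, which increments $h$. Adam may repeat this while $h<H$.
\item Eve makes one of four assertions: that $b_h=0$, or that the first, second or third literal of triple $h$ is true. Her assertion has the form $b_a=\beta$, where $a$ and $\beta$ are determined by $m$, $h$ and her choice.
\item While $g>aH$, set $x:=\floor{x/8}$, which decrements $g$.
\item Eve wins iff $x\equiv\beta\pmod2$.
\end{enumerate}
Since $3^h<8^H$, the base-$8^H$ digits of $J$ after Step~2 are $3^hb_1,\dots,3^hb_{H+m}$.
So $J<8^{2H^2}=2^\ell$ throughout, and the types change as stated.
After Step~4 the last of these digits is $3^hb_a$, so $x\equiv b_a\pmod 2$.
Thus Eve wins iff the formula is true.

The program asks only finitely many different questions about $(m,g,h)$.
Each involves a fixed number of arithmetic operations, so it is a query.
We now remove the queries.
Eve announces each answer, and Adam either accepts it or moves to the arena of Lemma~\ref{lem:audit} for the statement that the answer is correct.
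If the formula is true, Eve answers truthfully and wins within a fixed polynomial number $n$ of moves.
If it is false, Adam plays his winning strategy and challenges the first wrong answer, if there is one.
So the initial state, which we give to Eve, is in $\W_n$ iff the formula is true.
Membership in PSPACE follows from Theorem~\ref{thm:upper}.
\end{proof}

\section{The Winning State Problem}
In this section we match the upper bounds for two and three variables by games whose plays are all short.
The reduction goes through programs that a fixed game can interpret.

\begin{definition}
A \textit{$d$-script} is a sequence of instructions on integer registers $x_1,\dots,x_d$.
With $P$ standing for Eve ($E$) or Adam ($A$), the instructions are:
\begin{itemize}
\item assignments of $0$, $x_i+1$, $-x_i$, $2x_i$, $\floor{x_i/2}$ or $x_i+x_j$ to $x_i$, where $j\ne i$;
\item $\guess_P(x_i)$, at which $P$ assigns any integer to $x_i$;
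\item $\test_P(x_i)$, which ends the play, with $P$ winning iff $x_i\ge0$;
\item brackets $[_P$ and $]$, where $P$ chooses whether the enclosed block is executed or skipped.
\end{itemize}
The brackets must match, and the last instruction must be a test.
The \textit{height} of a script is the nesting depth of its brackets.
\end{definition}

\begin{lemma}\label{lem:scripts}
Let $d\in\{2,3\}$ and $L\in\K_d$.
There are a constant $h$ and a polynomial-time map from words $w$ to $d$-scripts of height at most $h$ such that Eve wins the script from zero registers iff $w\in L$.
\end{lemma}

The proof adapts two ideas of Fischer and Rabin~\cite{FR} to two or three registers: defining bounded multiplication by repeated squaring, and coding a set by divisibility.
The use of primes between consecutive cubes follows Haase~\cite{Haase}.
The next lemma stores the script in the very registers on which it operates.

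\begin{lemma}\label{lem:interp}
For all $d\ge2$ and $h$ there is an arena with $d$ registers that has the following properties.
\begin{enumerate}
\item From a $d$-script of height at most $h$ one can compute, in polynomial time, a configuration owned by Eve that she wins iff she wins the script from zero registers.
\item Every play from every configuration of norm at most $N$ has $O(\log^3(2+N))$ moves.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:hard}
For every $d\ge2$ there is an ICG $\Pi$ with $d$ variables such that every play from a state $s$ has $O(\log^3(2+\norm s))$ moves, and both $\WinState(\Pi)$ and $\BWin(\Pi)$ are $\K_k$-complete.
In particular, $\Pi$ is terminating and finite-depth.
\end{theorem}
\begin{proof}
As before, we may assume $d\in\{2,3\}$.
Apply Lemma~\ref{lem:scripts} to a $\K_d$-complete language, and let $\Pi$ be the arena of Lemma~\ref{lem:interp} for the resulting $h$.
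By Item~1, $\WinState(\Pi)$ is $\K_d$-hard.
By Item~2, it reduces to $\BWin(\Pi)$, which is in $\K_d$ by Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusions}
Table~\ref{tab:summary} collects the results.
A winning formula is guaranteed below the depth in the second column, and it can fail to exist at that depth.
With three variables, the algorithm of~\cite{FFLG} can be forced to write formulas of doubly exponential length, whichever method of quantifier elimination it uses.
Nor can another algorithm avoid the cost of Presburger arithmetic, since deciding arbitrary LIA sentences reduces to finding the winner in one game with polynomially short plays.

\begin{table}[ht]
\centering\small
\caption{Tight bounds by number of variables. T$n$ refers to Theorem $n$.}\label{tab:summary}
\smallskip
\begin{tabular}{|c|c|c|}
\hline
Variables & Least depth without a winning formula & Hardest $\BWin(\Pi)$\\
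\hline\hline
$1$ & $\Theta(\log N)$ [T\ref{thm:gap}, T\ref{thm:sharp}] & PSPACE-complete [T\ref{thm:upper}, T\ref{thm:one}]\\
\hline
$2$ & $\Theta(\log\log N)$ [T\ref{thm:gap}, T\ref{thm:sharp}] & AEXP(poly)-complete [T\ref{thm:upper}, T\ref{thm:hard}]\\
\hline
$\ge3$ & $\Theta(\log\log\log N)$ [T\ref{thm:gap}, T\ref{thm:sharp}] & 2AEXP(poly)-complete [T\ref{thm:upper}, T\ref{thm:hard}]\\
\hline
\end{tabular}
\end{table}

The table also holds for mis\`ere play.
Double the first variable to make room for one new terminal state, and add a move to it from each old terminal state.
This exchanges the two play rules and adds one to every depth.
We leave open whether the game of Theorem~\ref{thm:one} can be made terminating.

\appendix
\section{Proofs of Lemmas}

\noindent\textbf{Proof of Lemma~\ref{lem:pre}}
\begin{proof}
Fix quantifier-free formulas for $\legal$, $\Lo_0$ and $\to$.
Let $K$ be a common multiple of their moduli that also bounds their coefficients and constants.
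We take $\kappa$ to be a large multiple of $K$, depending only on $K$ and $d$.

The condition ``$s\to t$ and $t\in S$'' is a finite disjunction of systems.
Each system fixes $s$ and $t$ modulo $M$ and imposes inequalities $b\cdot t\le a\cdot s+c$ with $|c|\le C+1$, which we call rows.
A \textit{rule row} comes from $\to$ and has $\norm a,\norm b\le K$.
A \textit{target row} has $a=0$ and $\norm b\le A$.
By splitting on the signs of the coordinates of $t$, which adds target rows, we may assume that the vectors $b$ of each system span $\mathbb{Q}^d$.
Their minors are at most $R=d!A^d$ in absolute value.
Put $\Delta=dARM$.

We first move $t$ close to a vertex, as in proximity arguments for integer programs~\cite{CGST}.
Given a solution $(s,t)$, call a row \textit{tight} if its slack is at most $\Delta$.
Suppose that the vectors $b$ of the tight rows have rank less than $d$.
By Cramer's rule, some nonzero $u\in\Z^d$ with $\norm u\le R$ is orthogonal to all of them.
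Choose its sign so that $b\cdot u>0$ for some row.
Add $Mu$ to $t$ repeatedly until a new row becomes tight.
Each step preserves the congruences and the slacks of the tight rows, and changes every other slack by at most $\Delta$.
So $(s,t)$ remains a solution.
The new tight row has $b\cdot u\ne0$, so the rank increases.

Hence, if a system has a solution for a given $s$, it has one with
\begin{equation}\label{eq:vertex}
b_i\cdot t=a_i\cdot s+c_i-r_i\qquad(i=1,\dots,d)
\end{equation}
for some $d$ rows with independent $b_i$ and some integers $r_i\in[0,\Delta]$.
Cramer's rule gives $\norm t\le dR(dK\norm s+C+1+\Delta)$, which proves Item~2.
The same argument without rule rows proves Item~1.

For Item~3, let $t=\tau(s)$ be the rational solution of~\eqref{eq:vertex}.
Then $s\in\Pre(S)$ iff, for one of finitely many choices of the system, the rows and the $r_i$, the vector $\tau(s)$ is integral and $(s,\tau(s))$ satisfies the system.
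Fix such a choice and put $\delta_0=|\det(b_1,\dots,b_d)|$.
Integrality and the congruences depend only on $s$ modulo $M\delta_0$, and $M\delta_0$ divides $M\cdot R!$.

Now consider any row $b_0\cdot t\le a_0\cdot s+c_0$ of the system.
We have $\sum_{i=0}^d\delta_ib_i=0$, where $\delta_i$ is, up to sign, the determinant of $b_0,\dots,b_d$ with $b_i$ omitted.
With $r_0=0$, substituting $\tau(s)$ turns the row into
\[
0\le\Bigl(\sum_{i=0}^d\delta_ia_i\Bigr)\cdot s+\sum_{i=0}^d\delta_i(c_i-r_i).
\]
The constant term has absolute value at most $(d+1)R(C+1+\Delta)\le\kappa A^{2d+1}(C+M)$.
There are two cases for the coefficient vector.
\begin{itemize}
\item At most one of the $d+1$ rows is a rule row. Then the vector is $0$ or a single nonzero term $\delta_ia_i$. In the latter case, dividing by $|\delta_i|$ and rounding the constant leaves coefficients at most $K$.
\item At least two are rule rows. Then each of the determinants contains a rule row, so $|\delta_i|\le d!KA^{d-1}$. The coefficients are at most $(d+1)!K^2A^{d-1}$.
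\end{itemize}
In both cases the coefficients are at most $\kappa A^{d-1}$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:iter}}
\begin{proof}
Start from $A_0=C_0=M_0=\kappa$ and define $(A_n,C_n,M_n)$ by iterating Item~3 of Lemma~\ref{lem:pre}.
By induction, $\W_n$, $\Lo_n$ and $\Un_n$ are $(A_n,C_n,M_n)$-simple.
Since $A_{n+1}=\kappa A_n^{d-1}$, we have $A_n=\kappa$ for $d=1$, $A_n=\kappa^{n+1}$ for $d=2$, and $A_n\le\exp_2(O(n))$ for $d\ge3$.
Each step multiplies $C_n+M_n$ by at most $\kappa A_n^{2d+1}+(d!A_n^d)!$, whose logarithm is $A_n^{O(1)}$.
So $\log(C_n+M_n)\le nA_n^{O(1)}\le\exp_{k-1}(O(n))$ for $n\ge1$.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:gamma}}
\begin{proof}
We use the Chebyshev bounds $2^{m-1}\le\lcm(1,\dots,m)\le4^m$; see~\cite{Nair}.
\begin{enumerate}
\item In B4 we have $x'\le2X\le2x$ and $Y\ge16y$, so the ratio is divided by at least $8$.
Step D2 at least halves $x$.
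A split never increases the first entry of the pair and never decreases the second.

\item Suppose that $x=qy$.
If $q=1$, Prover wins in D1. Otherwise she can move to $\floor{q/2}y$ in D2.
She can also preserve divisibility in a split of any pair $(qy,y)$, whatever $w$ is.
Let $a=\floor{w/y}$ and $b=a+((q+1)\bmod a)$.
Then $w/2<ay\le w$ and $a\le b<2a$.
Since $2a\le q+1$, the number $q+1-b$ is a positive multiple of $a$.
So $r=by$ and $z=ay$ are legal choices, and they give $y\mid r$, $y\mid z$ and $z\mid\bar x$.

Suppose that $y\nmid x$.
This remains true after D2, unless Prover cannot move and loses.
In a split, the conditions $y\mid r$, $y\mid z$ and $z\mid\bar x$ would together imply $y\mid x$.
So Refuter can end the split with a pair in which divisibility fails, whatever $w$ is.

Thus the player who is right can stay right, and this player always has a move.
For $d=2$, the bound now follows from Item~1.
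For $d=3$, this player chooses $w=\floor{\sqrt{xy}}$ when leading a split.
Then $r,z\le2\sqrt{xy}$ and $z\ge\sqrt{xy}/8$.
So each round takes the ratio $\rho$ to at most $\min(\rho/2,8\sqrt\rho)$, and there are $O(\log\log(4\rho))$ rounds.

\item At $\BigC(x,y)$, let $\Lambda$ be the least common multiple of the positive integers up to $\frac12\log x$.
Then $\Lambda\le x$, and Refuter chooses $X=\Lambda\floor{x/\Lambda}>x/2$.
Let Prover choose $Y$.
Suppose that for both values of $e$ she had a legal reply divisible by $Y+e$, say $pY$ and $q(Y+1)$.
By the proof of Item~1, $p,q\le x/(8y)\le\frac12\log y<Y$.
The bounds in B4 give $0<(q-p)Y+q<Y$, which forces $p=q$.
But then $pY<X<p(Y+1)$, although $p\mid\Lambda\mid X$.
This is impossible.
So Refuter can choose $e$ such that Prover is stuck or moves to a $\DivC$ configuration where Refuter is right.
Prover cannot appeal, so Refuter wins by Item~2.

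At $\DivC(x,y)$, the player who is right follows Item~2.
All later main configurations are narrow by Item~1.
An opponent who appeals therefore becomes Prover at a narrow $\BigC$ configuration, and loses within $O(\lambda(x/y))$ further moves.

\item At $\BigC(x,y)$, let $p$ be the least positive integer that does not divide Refuter's number $X$.
Then $2^{p-2}\le X$, so $p\le2\log x$.
Prover chooses $Y=\floor{X/p}\ge x/(8\log x)$.
Since the pair is wide, $Y\ge16y$ and $Y\ge\sqrt x>2p$.
Hence $pY$ and $p(Y+1)$ are legal replies for $e=0$ and $e=1$.
The resulting $\DivC$ configuration has ratio $p\le4\log Y$.
It is narrow and Prover is right, so she wins within $O(\lambda(p))$ moves by Item~3.
At $\DivC(x,y)$, Refuter appeals and then uses this strategy.\qedhere
\end{enumerate}
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:audit}}
\begin{proof}
Call a positive integer \textit{smooth} if its prime factors are among $2,3,5,7$.
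Apply $x\mapsto5\floor{x/8}$ repeatedly to an integer of type $(m,g,h)$.
After $t\le2\ell$ steps we obtain $x_t=S_t+J_t$, where
\[
S_t=2^{8\ell+3g-3t}\,3^{8\ell+h}\,5^{8\ell+t}\,7^{8\ell},\qquad J_0=J,\qquad J_{t+1}=5\floor{J_t/8}.
\]
We have $J_{2\ell}=0$, because $(5/8)^2<1/2$.
Also $210^\ell\mid S_t$ and $J_t<2^\ell$.
So as long as $J_t>0$, each of the four primes has the same exponent in $x_t$ as in $J_t$.
A smooth $x_t$ would then divide $J_t$, which is impossible as $J_t<x_t$.
Hence the first smooth value is some $S_t$ with $t\le2\ell$.
Its exponents determine $\ell$, $m$, $h$, $t$ and $g$.

Fix a counter machine that recovers these numbers from the four exponents and evaluates the query, in time polynomial in the exponents.
One register simulates it step by step on a smooth integer, using the exponents of primes above $7$ as work counters~\cite{Minsky}.

The arena repeats the following round.
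Eve may assert that $x$ is smooth and the machine accepts it.
If she does not, Adam may assert that $x$ is smooth and the machine rejects it.
If neither does, $x$ becomes $5\floor{x/8}$.
After an assertion, the opponent chooses which of its two parts to check, and that check decides the play.
Smoothness is checked by dividing out the four primes and comparing with $1$.

An assertion made before the first smooth value loses the smoothness check.
At the first smooth value, a correct assertion wins and an incorrect one loses.
So the player who is right about the query waits for that value and wins in polynomially many moves.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:scripts}}
\begin{proof}
Call the registers $x$, $y$ and, if $d=3$, $z$.
Let $G_j=\exp_{d-1}(j)$ and $G=G_n$, where $n$ is chosen in Step~3.
A relation on $(x,y)$, depending on $n$, is \textit{expressible} if it is the set from which Eve wins a script, regardless of $z$.
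The script must have bounded height and be computable in time polynomial in $n$.

Expressible relations are closed under complement, by exchanging the players.
They are closed under intersection, by forming $[_A\,S\,]\,S'$, and under quantifiers, by guessing.
Copying, subtracting and permuting registers are compositions of assignments.
So every fixed linear inequality in $x$ and $y$ is expressible.

\medskip\noindent\textit{Step 1: arithmetic with $G$.}
We implement $x:=Gx$ and $x:=\floor{x/G}$ by prefixes of bounded height and polynomial length that preserve $y$.
They may be placed before any script whose outcome does not depend on $z$.
By symmetry we get the same operations on $y$.
We also express
\[
Q_n=\{(x,y): x=qy\text{ for some integer }0\le q<G_n\}.
\]

For $d=2$, the prefixes consist of $n$ doublings or $n$ halvings.
For $Q_n$, repeat $n$ times the block ``$[_E\ x:=x-y\,];\ y:=2y$'', and then check $x=0$.

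For $d=3$, we have $G_0=2$ and $G_{j+1}=G_j^2$.
Let $P_0$ express $y=2x$, and let $P_{j+1}$ be
\[
\guess_E(z);\ \text{exchange $y$ and $z$};\ [_A\ (x,y,z):=(y,z,x)\,];\ P_j .
\]
If Eve guesses $t$, Adam chooses between the pairs $(x,t)$ and $(t,y)$.
By induction, $P_j$ expresses $y=G_jx$.
The assignment $x:=G_jx$ is then implemented by
\[
\guess_E(z);\ [_A\ y:=z;\ P_j\,];\ x:=z .
\]
Indeed, Adam wins by entering the block iff the guess is wrong.
It follows that $0\le x-Gy<G$ is expressible.
Using a script for this relation in place of $P_j$ implements $x:=\floor{x/G}$.
Finally, $Q_0$ says that $x=0$ or $x=y$, and $Q_{j+1}$ is expressed by
\[
\guess_E(z);\ x:=x-z;\ \text{exchange $x$ and $z$};\ [_A\ x:=z;\ y:=G_jy\,];\ Q_j .
\]
This says that $x=q_0y+q_1G_jy$ with $0\le q_0,q_1<G_j$.
In both recursions the recursive call lies outside all brackets.
So the height is bounded, and the length is $O(n^2)$.

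\medskip\noindent\textit{Step 2: formulas about digits.}
For fixed $r$, every integer can be written uniquely as
\[
\langle X,u_1,\dots,u_r\rangle=XG^r+u_1G^{r-1}+\dots+u_r
\]
with $X\in\Z$ and digits $u_i\in[0,G)$.
A \textit{digit formula} is built from atoms $u+u'=u''$, $uu'=u''$ and $u\mid X$ by Boolean connectives and quantifiers over digits.
We claim that for each fixed digit formula $\eta(X,u_1,\dots,u_r)$, the statement that $\eta$ holds for $x=\langle X,u_1,\dots,u_r\rangle$ is expressible.

Connectives have been dealt with.
The formula $\exists u\,\eta$ holds for $x$ iff there is $y$ with $\floor{y/G}=0$ such that $\eta$ holds for $Gx+y$.
It remains to treat the atoms.

Let $c$ be a fixed integer polynomial in $G$.
We can perform $y:=y+cx$ one monomial at a time, by multiplying $x$ by a power of $G$, adding or subtracting, and dividing back.
The sequence
\[
y:=y+cx;\quad x:=\floor{x/G};\quad y:=y-cGx
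\]
removes the last digit $u$ of $x$ and adds $cu$ to $y$.
So we can form any linear combination of $X,u_1,\dots,u_r$ with such coefficients.
This handles $u+u'=u''$.

For a digit $u$ and integers $Z$ and $t$, reduction modulo $G$ shows that
\[
Z=ut\iff(GZ+u,\ Gt+1)\in Q_n .
\]
For $u\mid X$, put $GX+u$ in $x$, let Eve guess $t$ in $y$, and apply this test.
For $uu'=u''$, put $\langle u'',u,u'\rangle$ in $x$, move the last digit to $y$, and apply the test with $t=u'$.

\medskip\noindent\textit{Step 3: the reduction.}
By the usual normal form for alternating machines, there are numbers $n_0$ and $m$, given by polynomials in $|w|$ and with $m$ odd, such that
\[
w\in L\iff\exists Y_1\forall Y_2\cdots\exists Y_m\ R(w,Y_1,\dots,Y_m).
\]
Here each $Y_j$ has $T_0=G_{n_0}$ bits, and $R$ is a fixed predicate decidable in time polynomial in $T_0$.
Let $\hat w$ be the number with binary expansion $1w$.
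We may assume that $T_0$ exceeds $\hat w$, $m+2$ and any given constant.
Then $R$ is a polynomial-time property of the ordered structure on $[0,T_0)$ with constants $\hat w$ and $m$ and the relation ``bit $i$ of $Y_j$ is $1$''.
By Fagin's theorem~\cite{Fagin}, every such property is defined by an existential second-order sentence.

Lengthen each $Y_j$ to $T=T_0^e$ bits, for a suitable constant $e$.
The new bits of $Y_m$ list the tables of the relations quantified in that sentence, and the other new bits are ignored.
Write $Y_j$ on the positions $[(j+1)T,(j+2)T)$ of a unary predicate $U$.
The position of each table entry is a polynomial in $T_0$, $m$ and the arguments of the entry.
So we can replace $R$ by a fixed first-order formula $\theta(U,\hat w,m,T_0)$ in addition and multiplication, whose variables and terms stay below a fixed power of $T_0$.

For all large $i$ there is a prime in $[i^3,(i+1)^3)$~\cite{Ingham}.
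Let $U_X(i)$ say that some prime in this interval divides $X$.
Take $n=bn_0$ for a large constant $b$, so that $G\ge T_0^b$.
Then $\theta(U_X,\hat w,m,T_0)$ is equivalent to a fixed digit formula.
So is the statement $\chi(X,j,T_0)$ that every prime below $((j+1)T)^3$ divides $X$.
The parameters $\hat w$, $m$ and $j$ can be built in $y$ by doublings and increments, and $T_0$ by Step~1.
Each parameter is appended as a digit by $x:=Gx+y$.

The script starts with $x=0$ and has a stage for each $j=1,\dots,m$.
In stage $j$, the player who quantifies $Y_j$ guesses $y$.
The opponent may enter a block that the guessing player wins iff $\chi(y,j,T_0)$ holds.
Otherwise $x:=x+y$ is executed.
After the last stage, the script checks $\theta(U_x,\hat w,m,T_0)$.

A guess that violates $\chi$ loses.
A guess that satisfies $\chi$ leaves the blocks $Y_1,\dots,Y_{j-1}$ of $U_x$ unchanged.
By the Chinese remainder theorem, such a guess can give $Y_j$ any value.
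Hence Eve wins iff $w\in L$.
The script is a concatenation of $m+1$ pieces of bounded height and polynomial length.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:interp}}
\begin{proof}
Number the instructions $1,\dots,\gamma$, and let $B=2\gamma+3$.
We treat a register $v$ as a stack of base-$B$ digits.
Its top digit is $v\bmod B$, pushing $a$ gives $Bv+a$, and popping gives $\floor{v/B}$.
For $1\le a\le\gamma$, the digit $2a+1$ is the \textit{plain letter} $a$, and $2a$ is the \textit{marked letter} $a$.
The digit $1$ is the \textit{blank}.
After $O(\log(2+|v|))$ pops, an integer $v$ shows only digits $0$ or only digits $B-1$, and these are neither letters nor blanks.
So every integer has a unique form $(x;c;\sigma)$, obtained from an integer $x$ by pushing a non-letter $c$ and then a word $\sigma$ of letters.

The arena works in rounds, and its deterministic moves belong to Eve.
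At the start of a round, register~1 holds $(x_1;c;\sigma)$, where $\sigma$ is the unread part of the script with the next instruction on top.
The other registers hold $x_2,\dots,x_d$.
To \textit{transfer} the word from register $i$ to register $j$, push $0$ on $j$, move the letters one by one from $i$ to $j$ while making them plain, and pop one more digit from $i$.
This uncovers $x_i$ and reverses the word.

A round begins by popping one letter. Eve loses if there is none.
Brackets are handled by the finite control, which skips a block with the help of a counter bounded by $h$.
Eve loses if this counter overflows.
An instruction on a single register $i\ne1$ is executed directly.
If $i=1$, the word is first transferred to register~2, and afterwards transferred back.

For $x_i:=x_i+x_j$, transfer the word to $j$ (unless $j=1$) and from there to $i$.
Register $i$ now holds $(x_i;0;\sigma')$, where $\sigma'$ consists of $m$ plain letters.
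Push $0$ on $j$ and run the following loop.
\begin{enumerate}
\item Move marked letters from the top of $i$ to $j$ for as long as possible.
\item If the top of $i$ is a plain letter, mark it.
\item Move letters from the top of $j$ back to $i$ for as long as possible.
\item If a letter was marked in Step~2, push a blank on $j$ and repeat. Otherwise stop.
\end{enumerate}
Afterwards all $m$ letters are marked, and register $j$ holds $x_j$ followed by $0$ and $m$ blanks.
Add register $j$ to register $i$.
No carry arises in the lowest $m+1$ digits, and each blank turns a marked letter into a plain one.
So register $i$ becomes $(x_i+x_j;0;\sigma')$.
Pop the blanks and one more digit from $j$, and undo the transfers in reverse order.

Item~1 follows by starting with $(0;0;\sigma)$ in register~1, where $\sigma$ is the whole script, and with $0$ in the other registers.

For Item~2, start from any configuration of norm at most $N$, possibly in the middle of a round, and let $\mu=\log(2+N)$.
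The registers have $O(\mu)$ significant digits in total.
Moving a letter does not increase this total.
The marking loop is repeated $O(\mu)$ times, because each repetition removes a plain letter, and each repetition pushes one blank.
The round has only a bounded number of other operations.
A guessed value may be arbitrarily long, but its digits are never scanned as letters: it either stays in a register other than~1 or is immediately covered by a pushed $0$.
So the current round ends within $O(\mu^2)$ moves and leaves a word $\sigma$ of length $O(\mu)$ in register~1.

Every configuration at the start of a round has the intended form for some $x_1,\dots,x_d$, $c$ and $\sigma$.
So each later round behaves as described above.
It shortens $\sigma$ by one letter and takes $O(\mu^2)$ moves, whatever the values $x_i$ are.
The whole play therefore has $O(\mu^3)$ moves.
\end{proof}

\end{document}
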